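\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,xspace}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\defproblem}[3]{%
  \begin{center}\fbox{\begin{minipage}{0.96\linewidth}
  \textbf{#1}\par\smallskip
  \textbf{Input:} #2\par
  \textbf{Question:} #3
  \end{minipage}}\end{center}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\kt}{\mathtt{KT}}
\newcommand{\cost}{\mathtt{cost}}
\newcommand{\budget}{\mathtt{bgt}}
\newcommand{\mix}{\mathtt{mix}}
\newcommand{\pks}{\textsc{Possible Kemeny Score}\xspace}

\title{Insert, Then Sort: A Short Proof for Possible Kemeny Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

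\begin{document}
\maketitle

\begin{abstract}
Kemeny's rule scores a ranking by its total Kendall tau distance from the votes. In \pks, each of $n$ votes linearly orders a subset of $m$ candidates, and we ask whether the votes can be completed so that a given ranking $X$ has score at most $k$. Jain and Thakur (2026) solved this problem in time $\Oh(nm^3)$, using an exchange lemma, a lemma on moving blocks of candidates, and an induction. We replace these three steps by one double count. The algorithm places every missing candidate as if it were the only one, and then sorts the missing candidates among their positions. It takes time $\Oh(nm^2)$. We also give short proofs of their other polynomial-time results: for \$-bribery, ranking deletion, swap bribery with one swap price per vote, and candidate deletion with $k=0$. Finally, we observe that candidate deletion is {\sf NP}-complete when $k$ and the number of votes are unrestricted.
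\end{abstract}

\section{Introduction}

Rank aggregation seeks one ranking that represents many. Kemeny's rule~\cite{kemeny} measures how well a ranking $X$ does this by counting, over all votes, the pairs of candidates that the vote and $X$ order differently. This count is the \emph{score} of $X$. Finding a ranking of minimum score is {\sf NP}-hard~\cite{btt}, even for three votes~\cite{peters}.

Jain and Thakur~\cite{jt} consider the situation in which $X$ is given and an agent may alter the votes to bring its score down to a threshold $k$. They show that the agent's task is tractable for several kinds of alteration. Their first and most involved theorem~\cite[Theorem 6]{jt} concerns incomplete votes, and it is the main subject of this paper. As in their work, a \emph{partial ranking} is a linear order on a subset of the candidates, and an \emph{extension} of it is a ranking of all candidates that induces this order on the subset.

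\defproblem{\pks}{a set $\C$ of $m$ candidates, partial rankings $\R=(R_1,\ldots,R_n)$ over possibly different subsets of $\C$, a ranking $X$ of $\C$, and an integer $k$.}{Do $R_1,\ldots,R_n$ have extensions for which the score of $X$ is at most $k$?}

\paragraph{Ordered Insertion vs Sorting Afterwards.}
It is easy to find a best place for one missing candidate. The difficulty is that the places chosen for different candidates may put them in the wrong order among themselves. Jain and Thakur prevent this by inserting the candidates in the order of $X$, each to the right of its predecessor. To justify the procedure, they show by an exchange argument that optimal extensions have this order, show that certain blocks of candidates can be moved at no cost, and transform an optimal extension into their output by induction~\cite[Lemmas 1, 2, 4 and Claims 3, 5]{jt}.

We let the wrong order occur and remove it by sorting. Consider the disagreements between a missing candidate and one that the vote already ranks. Counting them by missing candidate shows that independent insertion minimizes their number. Counting them by ranked candidate shows that sorting does not increase their number. The only tool is that two finite sets of given sizes differ least when one contains the other. The proof needs no exchange argument, induction, case distinction, or tie-breaking rule, and it gives a formula for the optimum.

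\medskip
The remaining results of~\cite{jt} concern complete votes and a priced action $\mathfrak{B}$.

\defproblem{$\mathfrak{B}$-\textsc{Kemeny Score}}{a set $\C$ of $m$ candidates, rankings $\R=(R_1,\ldots,R_n)$ and $X$ of $\C$, a function $\cost$, a budget $\budget$, and an integer $k$.}{Can actions of type $\mathfrak{B}$, of total cost at most $\budget$, make the score of $X$ at most $k$?}

\begin{description}
\item[\$-Bribery.] Pay $\cost(R_i)$ to replace $R_i$ by any ranking.
\item[Ranking Deletion.] Pay $\cost(R_i)$ to remove $R_i$.
\item[Swap Bribery.] Pay $\cost(R_i)$ for each swap of two adjacent candidates in the $i$th vote.
\item[Candidate Deletion.] Pay $\cost(c)$ to remove candidate $c$ from $X$ and from every vote.
\end{description}

We treat these too, so that every polynomial-time algorithm of~\cite{jt} has a counterpart here; see Table~\ref{tab:summary}. We also settle the general candidate deletion problem, which they leave open. None of this is used in the proof for \pks.

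\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}
\hline
 & Jain and Thakur~\cite{jt} & This paper\\ \hline
\textbf{Possible Kemeny Score} & $\Oh(nm^3)$; exchange, block moves, induction & $\Oh(nm^2)$; double count [Thm.~\ref{thm:pks}]\\ \hline
\textbf{\$-Bribery, Ranking Deletion} & P; knapsack & P; same method [Thm.~\ref{thm:dollar}]\\ \hline
\textbf{Swap Bribery} & P; four-index dynamic program & P; cheapest swaps [Thm.~\ref{thm:swap}]\\ \hline
\textbf{Candidate Deletion}, $k=0$ & P; common increasing subsequence & P; same method [Thm.~\ref{thm:zero}]\\ \hline
\textbf{Candidate Deletion} & open & {\sf NP}-complete [Thm.~\ref{thm:hard}]\\ \hline
\end{tabular}
\caption{Results and proof methods for $n$ votes and $m$ candidates.}
\label{tab:summary}
\end{table}

\paragraph{Related Work.}
Completing a single vote is essentially the programming contest problem \emph{Optimal Insertion}~\cite{cf}, which predates~\cite{jt}. We describe its standard solution from memory. An exchange argument shows that the inserted elements should be in increasing order, their individually best positions can be chosen monotonically, and these positions are found in near-linear time. Thus the fact that the missing candidates can be optimized separately is not new, and we claim no record for the running time. The monotonicity is an instance of a general principle for minimizers of submodular functions~\cite{topkis}, and it requires ties to be broken consistently. Our contribution is a proof that uses neither the exchange nor the monotonicity.

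That sorting brings a function closer to a monotone target is a classical idea; see Chernozhukov, Fern\'andez-Val and Galichon~\cite{cfg} for its use in repairing pointwise estimates. Lemma~\ref{lem:sort} applies the zero--one case of this idea, which we prove directly. The meaning of ``partial'' matters: for an arbitrary partial order, finding a linear extension nearest to a given ranking in Kendall tau distance is {\sf NP}-hard~\cite{bgh}.

\paragraph{Road Map.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:pks} contains the whole proof for \pks. Sections~\ref{sec:dollar}--\ref{sec:cd} deal with the priced actions. Section~\ref{sec:conclusion} records a remaining question.

\section{Preliminaries}\label{sec:prelim}

We write $R(j)$ for the $j$th candidate of a ranking $R$, and $a\prec_R b$ if $a$ precedes $b$ in $R$. A \emph{disagreement} of a possibly partial ranking $R$ is an unordered pair of its candidates that $R$ and $X$ order differently. The number of disagreements is the \emph{Kendall tau distance} $\kt(X,R)$, so the score of $X$ is $\sum_i\kt(X,R_i)$. Costs, budgets and $k$ are nonnegative integers written in binary. We label the candidates by their positions in $X$, so that a comparison in $X$ takes constant time. The symmetric difference of sets $P$ and $Q$ is $P\triangle Q$.

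\section{Possible Kemeny Score}\label{sec:pks}

We first complete one partial ranking $R$, over $C'\subseteq\C$. Call the candidates in $C'$ \emph{ranked} and those in $C''=\C\setminus C'$ \emph{missing}. A disagreement of an extension $A$ is \emph{mixed} if it consists of one candidate of each kind, and $\mix(A)$ is the number of these.

A missing candidate lies in \emph{gap} $g\in\{0,\ldots,|C'|\}$ if exactly $g$ ranked candidates precede it. Wherever the other missing candidates lie, a candidate $c$ in gap $g$ belongs to exactly
\[
f(c,g)=|\{j\le g : c\prec_X R(j)\}|+|\{j>g : R(j)\prec_X c\}|
\]
mixed disagreements. Hence, if $g_A(c)$ is the gap of $c$ in $A$, then
\begin{equation}\label{eq:mix}
\mix(A)=\sum_{c\in C''}f(c,g_A(c)).
\end{equation}
To \emph{sort} an extension is to rearrange the missing candidates into the order of $X$, within the set of positions that they occupy. The ranked candidates do not move, so the result is again an extension.

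\begin{algorithm}[ht]
\caption{Insert, Then Sort}\label{alg:pks}
\KwIn{a ranking $X$ of $\C$ and a ranking $R$ of $C'\subseteq\C$}
\KwOut{an extension of $R$ nearest to $X$}
Form an extension $A$ by putting each $c\in C''$ in any gap $g$ that minimizes $f(c,g)$, using any order within a gap\;
Sort $A$ and return the result $R'$\;
\end{algorithm}

To see that the second step does no harm, we count the mixed disagreements from the other side.

\begin{lemma}\label{lem:sort}
Sorting an extension does not increase its number of mixed disagreements.
\end{lemma}

\begin{proof}
Fix a ranked candidate $r$. Let $P$ and $Q$ be the sets of missing candidates that precede $r$ in the extension and in $X$, respectively. The number of mixed disagreements containing $r$ is
\[
|P\triangle Q|\ \ge\ \bigl||P|-|Q|\bigr|,
\]
with equality if one set contains the other. Sorting changes neither $|P|$ nor $Q$. After sorting, both sets are initial segments of $C''$ in the order of $X$, so one contains the other and equality holds. Sum over $r$.
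\end{proof}

\begin{lemma}\label{lem:opt}
The least distance from $X$ to an extension of $R$ is $\kt(X,R)+\mu$, where $\mu=\sum_{c\in C''}\min_g f(c,g)$, and Algorithm~\ref{alg:pks} attains it.
\end{lemma}

\begin{proof}
Every extension has $\kt(X,R)$ disagreements between ranked candidates and, by~\eqref{eq:mix}, at least $\mu$ mixed disagreements. The extension $A$ has exactly $\mu$ mixed disagreements, so $R'$ has at most $\mu$ by Lemma~\ref{lem:sort}. Being sorted, $R'$ has no disagreement between missing candidates.
\end{proof}

\begin{theorem}\label{thm:pks}
\pks can be solved in time $\Oh(nm^2)$. Extensions that minimize the score of $X$ can be found within the same time.
\end{theorem}

\begin{proof}
The votes are extended independently and their distances add. So we run Algorithm~\ref{alg:pks} on every vote and compare the resulting score with $k$; this is correct by Lemma~\ref{lem:opt}. For each missing $c$, one scan of $R$ gives $f(c,0)$. A second scan gives all other values, since $f(c,g)-f(c,g-1)$ is $1$ if $c\prec_X R(g)$ and $-1$ otherwise. These scans, the construction of $R'$, and the evaluation of its distance take time $\Oh(m^2)$ per vote.
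\end{proof}

The gaps chosen in the first step need not respect the order of $X$.

\begin{example}
Let $X=(1,2,3,4)$ and $R=(4,1)$. For each of the missing candidates $2$ and $3$, the three gaps have costs $1,2,1$. The first step may therefore produce $A=(3,4,1,2)$, at distance $4$ from $X$. Sorting gives $R'=(2,4,1,3)$, at the optimal distance $\kt(X,R)+\mu=1+2=3$.
\end{example}

\section{\$-Bribery-Kemeny Score and Ranking Deletion-Kemeny Score}\label{sec:dollar}

From now on the votes are complete. Put $d_i=\kt(X,R_i)$ and $D=\sum_i d_i\le nm^2$. As Jain and Thakur observe, the next two problems are knapsack problems with small values. We write out the textbook recurrence.

\begin{theorem}\label{thm:dollar}
\textsc{\$-Bribery-Kemeny Score} and \textsc{Ranking Deletion-Kemeny Score} are in {\sf P}.
\end{theorem}

\begin{proof}
A bribed vote is best replaced by $X$. In both problems, then, we either pay $\cost(R_i)$ or let the $i$th vote add $d_i$ to the score. Let $F(i,j)$ be the least cost of making the first $i$ votes contribute at most $j$, with $F(i,j)=\infty$ for $j<0$. For $j\ge0$ we have $F(0,j)=0$ and, for $i\ge1$,
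\[
F(i,j)=\min\{F(i-1,j)+\cost(R_i),\ F(i-1,j-d_i)\}.
\]
Compute the entries with $0\le j\le D$, and accept if and only if $F(n,\min\{k,D\})\le\budget$.
\end{proof}

\section{Swap Bribery-Kemeny Score}\label{sec:swap}

Every useful swap gains the same amount, so it suffices to buy the cheapest ones.

\begin{theorem}\label{thm:swap}
\textsc{Swap Bribery-Kemeny Score}, with one swap price per vote, is in {\sf P}.
\end{theorem}

\begin{proof}
Form a list of length $D$ with $d_i$ copies of $\cost(R_i)$ for each $i$, and put $L=\max\{0,D-k\}$. We claim that the optimal cost is the sum of the $L$ smallest entries.

An adjacent swap reverses just one pair. Thus $\ell_i$ swaps in the $i$th vote lower its distance by at most $e_i=\min\{\ell_i,d_i\}$. A successful bribery has $\sum_i e_i\ge L$ and costs at least $\sum_i e_i\cost(R_i)$, a sum of at least $L$ entries of the list.

Conversely, a ranking other than $X$ has an adjacent pair that is a disagreement, and swapping this pair lowers the distance by one. We can do this $d_i$ times in the $i$th vote. Hence any $L$ entries of the list are the prices of $L$ swaps that bring the score to $D-L\le k$.
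\end{proof}

\section{Candidate Deletion-Kemeny Score}\label{sec:cd}

For $k=0$, we express the common-subsequence algorithm used in~\cite{jt} as a heaviest-path computation.

\begin{theorem}\label{thm:zero}
\textsc{Candidate Deletion-Kemeny Score} with $k=0$ is in {\sf P}.
\end{theorem}

\begin{proof}
Draw an arc $a\to b$ if $a$ precedes $b$ in $X$ and in every vote. This digraph is acyclic and transitive. A set of surviving candidates gives score zero exactly when every two of its members are joined by an arc, that is, when it is the vertex set of a possibly empty path. The largest total cost of a path ending at $b$ is
\[
H(b)=\cost(b)+\max\bigl(\{0\}\cup\{H(a):a\to b\}\bigr),
\]
which we compute in the order of $X$. Accept if and only if $\sum_c\cost(c)-\max_b H(b)\le\budget$.
\end{proof}

For unrestricted $k$, we use McGarvey's device~\cite{mcgarvey} of two votes that cancel on all pairs but one.

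\begin{theorem}\label{thm:hard}
When $k$ and the number of votes are part of the input, \textsc{Candidate Deletion-Kemeny Score} is {\sf NP}-complete, even with unit costs.
\end{theorem}

\begin{proof}
The deleted set is a certificate of membership in {\sf NP}. We reduce from the {\sf NP}-complete problem \textsc{Independent Set}~\cite{gj}: given a graph $G=(V,E)$ and an integer $t$, are there $t$ pairwise nonadjacent vertices? We may assume that $E\ne\emptyset$ and $1\le t\le|V|$.

Take $\C=V$, any ranking $X$, unit costs, $\budget=|V|-t$, and $k=|E|\binom t2$. For each edge $uv$ with $u\prec_X v$, list the other vertices as $w_1,\ldots,w_{m-2}$ and create the votes
\[
(v,u,w_1,\ldots,w_{m-2})\qquad\text{and}\qquad(w_{m-2},\ldots,w_1,v,u).
\]
The pair $\{u,v\}$ is a disagreement of both votes, and every other pair is a disagreement of exactly one. So if $S$ is the set of surviving candidates, the score is
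\[
|E|\binom{|S|}{2}+|\{e\in E:e\subseteq S\}|.
\]
The budget allows exactly the sets with $|S|\ge t$. For such a set, the score is at most $k$ if and only if $|S|=t$ and $S$ is independent.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The tractability of \pks follows from counting one set of disagreements in two ways. One count tells us where to insert the missing candidates, and the other lets us sort them at no cost. For candidate deletion, our reduction uses an unbounded number of votes. It does not settle the case of a single vote, which Jain and Thakur show to be equivalent to weighted partial vertex cover on permutation graphs.

\begin{thebibliography}{10}

\bibitem{btt}
J.~Bartholdi, C.~A. Tovey, and M.~A. Trick.
Voting schemes for which it can be difficult to tell who won the election.
\emph{Social Choice and Welfare}, 6(2):157--165, 1989.

\bibitem{bgh}
F.~J. Brandenburg, A.~Glei{\ss}ner, and A.~Hofmeier.
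Comparing and aggregating partial orders with Kendall tau distances.
\emph{Discrete Mathematics, Algorithms and Applications}, 5(2), 2013.
Also Technical Report MIP-1102, University of Passau, 2011.

\bibitem{cfg}
V.~Chernozhukov, I.~Fern\'andez-Val, and A.~Galichon.
Improving point and interval estimates of monotone functions by rearrangement.
arXiv:0806.4730, 2008.

\bibitem{cf}
Codeforces.
Problem 1601C, Optimal Insertion, and its editorial, 2021.

\bibitem{gj}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
W.~H. Freeman, 1979.

\bibitem{jt}
P.~Jain and A.~Thakur.
Bribery's influence on ranked aggregation.
arXiv:2603.28574, 2026.

\bibitem{kemeny}
J.~G. Kemeny.
Mathematics without numbers.
\emph{Daedalus}, 88(4):577--591, 1959.

\bibitem{mcgarvey}
D.~C. McGarvey.
A theorem on the construction of voting paradoxes.
\emph{Econometrica}, 21(4):608--610, 1953.

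\bibitem{peters}
D.~Peters.
Kemeny rank aggregation is NP-hard for three voters.
arXiv:2607.25540, 2026.

\bibitem{topkis}
D.~M. Topkis.
Minimizing a submodular function on a lattice.
\emph{Operations Research}, 26(2):305--321, 1978.

\end{thebibliography}

\end{document}
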